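\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\overline{x}}
\newcommand{\ou}{\overline{u}}
\newcommand{\clco}{\overline{\operatorname{co}}}

\begin{document}

\title{A short convergence proof for a projection algorithm\\ for non-monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burachik and D\'iaz Mill\'an proved that their projection algorithm converges to a solution of a point-to-set variational inequality whenever the operator is continuous and locally bounded and the dual problem is solvable. We give a short, self-contained proof of this theorem, including its description of the limit. One of the halfspaces in the projection step turns out to be redundant, so the iterates are the projections of a single point onto a decreasing sequence of convex sets. Their convergence is then immediate, and one inequality shows that the limit is a solution.
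\end{abstract}

\section{Introduction}

The theory of variational inequalities goes back to the 1960s (see \cite{HS}) and gives a common language for optimality and equilibrium conditions. Given a nonempty, closed and convex set $C\subseteq\RR^n$ and a point-to-set operator $T:\RR^n\rightrightarrows\RR^n$, the problem is to
\begin{equation}\label{prob}
\text{find } x_*\in C \text{ and } u_*\in T(x_*) \text{ such that } \la u_*,y-x_*\ra\ge 0 \text{ for all } y\in C.
\end{equation}
Its dual, or Minty, problem is to
\begin{equation}\label{dual}
\text{find } x_*\in C \text{ such that } \la v,y-x_*\ra\ge 0 \text{ for all } y\in C \text{ and all } v\in T(y).
\end{equation}
We write $S_*$ and $S_0$ for the sets of points $x_*$ that solve \eqref{prob} and \eqref{dual}, respectively.

Each pair $y\in C$, $v\in T(y)$ determines a halfspace, or \emph{cut}, that contains $S_0$. Ye and He \cite{YH} showed, for continuous point-to-point operators, that a projection method which keeps all its cuts converges as soon as $S_0\neq\emptyset$. Strodiot, Vuong and Nguyen \cite{SVN} obtained related results for equilibrium problems. Burachik and D\'iaz Mill\'an \cite{BD} treated point-to-set operators. Their Algorithm F projects the initial point $x^0$ onto the intersection of $C$, all the cuts found so far, and a further halfspace $W(x^k)$. Their main theorem \cite[Theorem 4.11]{BD} states that the iterates converge to a point of $S_*$ if $T$ is continuous and locally bounded and $S_0\neq\emptyset$. They also identify the limit as the projection of $x^0$ onto the closed convex hull of the solutions that satisfy every cut.

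The proof in \cite{BD} passes through sixteen auxiliary results. It establishes $S_0\subseteq S_*$, confines the iterates to a ball by a lemma from \cite{BDP}, and shows that $\sum_k\|x^{k+1}-x^k\|^2<\infty$. It then proves, in two cases, that all cluster points are solutions, and applies the ball lemma again to see that there is only one. The later analysis of a variant for equilibrium problems by Deng, Hu and Fang \cite{DHF} follows the same route up to the last step.

In this paper we prove the same theorem, for the same algorithm and under the same assumptions. Our starting point is that $W(x^k)$ never removes anything from the set onto which $x^0$ is projected. Hence the iterates are projections of $x^0$ onto nested convex sets, and they converge for that reason alone. The limit satisfies every cut, and testing the $k$th cut at the limit shows that it is a solution. The inclusion $S_0\subseteq S_*$, the ball lemma, the summability estimate and the division into cases are no longer needed. Apart from elementary compactness, we use only two textbook properties of the projection.

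The tools have clear precedents. Without $W(x^k)$, Algorithm F is a shrinking projection method in the sense of Takahashi, Takeuchi and Kubota \cite{TTK}, a class brought to non-monotone problems in \cite{SVN}. Convergence of projections onto nested sets is an elementary case of a theorem of Tsukada \cite{Ts}, and we prove it directly. Kimura and Takahashi \cite{KT} used that theorem in fixed point theory to obtain convergence first and identify the limit afterwards. Exploiting the fact that a limit point satisfies all earlier cuts is the classical cutting-plane idea (see Kelley \cite{Ke}). Our Lemma \ref{short} is the usual argument for Armijo-type searches, which occurs twice in \cite{BD} and is stated here so that it is needed only once. What we add is the observation that Algorithm F reduces to this setting, and the short proof that results.

Section \ref{preli} fixes notation and collects what we need about projections. Section \ref{alg} recalls the linesearch and the algorithm, Section \ref{conv} proves the theorem, and Section \ref{concl} concludes.

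\section{Preliminaries}\label{preli}

We work in $\RR^n$ with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. If $K$ is nonempty, closed and convex, $P_K(w)$ is the unique point of $K$ nearest to $w$. The closed convex hull of a set $A$ is $\clco(A)$.

\begin{definition}\label{def}
On the set $C$, the operator $T$ is called
\begin{enumerate}[label=(\alph*)]
\item \emph{outer-semicontinuous} (OSC) if $x^j\in C$, $u^j\in T(x^j)$ and $(x^j,u^j)\to(x,u)$ imply $u\in T(x)$;
\item \emph{inner-semicontinuous} (ISC) if, whenever $x^j\in C$, $x^j\to x$ and $u\in T(x)$, there are $v^j\in T(x^j)$ with $v^j\to u$;
\item \emph{continuous} if it is both OSC and ISC;
\item \emph{locally bounded} if each $x\in C$ has a neighborhood $U$ such that $T(U\cap C)$ is bounded.
\end{enumerate}
\end{definition}

These are the conditions of \cite{BD}, required only for points of $C$. A locally bounded operator maps every bounded subset of $C$ to a bounded set, because finitely many of the neighborhoods in (d) cover the closure of that subset.

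\begin{fact}[{\cite[Theorem 3.14 and Proposition 4.8]{BC}}]\label{proj}
Let $K$ be nonempty, closed and convex. Then $P_K$ is continuous, and
\[
\la w-P_K(w),\,y-P_K(w)\ra\le 0\qquad\text{for all } w\in\RR^n,\ y\in K.
\]
\end{fact}

We will use the following standard consequence.

\begin{lemma}\label{dich}
Let $x\in C$, $u\in T(x)$, $\beta>0$ and $z=P_C(x-\beta u)$. If $z=x$, then $x\in S_*$. If $z\neq x$, then $\la u,x-z\ra>0$.
\end{lemma}
\begin{proof}
By Fact \ref{proj}, $\beta\la u,y-z\ra\ge\la x-z,y-z\ra$ for all $y\in C$. If $z=x$, this gives \eqref{prob}. If $z\ne x$, take $y=x$.
\end{proof}

\section{The linesearch and the algorithm}\label{alg}

The hypotheses of \cite{BD}, in force from now on, are the following.
\begin{enumerate}[leftmargin=0.6in,label=(\textbf{A\arabic*})]
\item\label{a1} $T(x)\neq\emptyset$ for every $x\in C$.
\item\label{a2} $T$ is continuous on $C$.
\item\label{a3} $T$ is locally bounded on $C$.
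\item\label{a4} $S_0\neq\emptyset$.
\end{enumerate}

The linesearch of \cite{BD} descends from that of Iusem and Svaiter \cite{IS}. Fix $\delta,\theta\in(0,1)$. For $x,z\in C$ and $u\in\RR^n$, call a step $\alpha\in(0,1]$ \emph{acceptable for} $(x,u,z)$ if
\[
\la v,x-z\ra\ge\delta\la u,x-z\ra\quad\text{for some } v\in T\big(\alpha z+(1-\alpha)x\big).
\]

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Linesearch F.}

\smallskip
\textbf{Input:} $x\in C$, $u\in T(x)$ and $\beta>0$.

Put $z=P_C(x-\beta u)$ and test the steps $1,\theta,\theta^2,\dots$ in this order.

\textbf{Output:} the first step that is acceptable for $(x,u,z)$.
\end{minipage}}\end{center}

The next lemma says that short steps are acceptable. It is our only use of inner-semicontinuity.

\begin{lemma}\label{short}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $x^j\to x$ and $z^j\to z$ in $C$, let $u^j\to u\in T(x)$, and suppose that $\la u,x-z\ra>0$. If $t_j\in(0,1]$ and $t_j\to0$, then $t_j$ is acceptable for $(x^j,u^j,z^j)$ for all large $j$.
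\item Linesearch F ends after finitely many tests.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The points $y^j=t_jz^j+(1-t_j)x^j$ lie in $C$ and tend to $x$. Since $T$ is ISC, there are $v^j\in T(y^j)$ with $v^j\to u$. Then
\[
\la v^j-\delta u^j,\,x^j-z^j\ra\ \longrightarrow\ (1-\delta)\la u,x-z\ra>0 .
\]

(b) If $z=x$, the step $1$ is acceptable. Otherwise $\la u,x-z\ra>0$ by Lemma \ref{dich}, and (a) applies to constant sequences with $t_j=\theta^j$.
\end{proof}

The algorithm is built from the sets
\[
H(x,v):=\{y\in\RR^n:\la v,y-x\ra\le0\},\qquad
W(x):=\{y\in\RR^n:\la x^0-x,y-x\ra\le0\}.
\]
We state it as in \cite{BD}, except that the initial set $\RR^n$ is labelled $\tilde H_{-1}$, as the recursion in Step 3 requires. Whenever an element of a value of $T$ is chosen, any admissible choice is allowed.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm F.} Let $(\beta_k)_{k\in\NN}\subset[\check\beta,\hat\beta]$, where $0<\check\beta\le\hat\beta<\infty$.

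\smallskip
\textbf{Initialization:} Choose $x^0\in C$, and put $\tilde H_{-1}:=\RR^n$ and $k:=0$.

\smallskip
\textbf{Step 1:} Choose $u^k\in T(x^k)$ and put $z^k:=P_C(x^k-\beta_ku^k)$. Let $\alpha_k$ be the output of Linesearch F for $(x^k,u^k,\beta_k)$. Put $\ox^k:=\alpha_kz^k+(1-\alpha_k)x^k$, and choose $\ou^k\in T(\ox^k)$ with
\begin{equation}\label{accept}
\la\ou^k,x^k-z^k\ra\ge\delta\la u^k,x^k-z^k\ra .
\end{equation}
\textbf{Step 2:} If $z^k=x^k$, or if $z^k=P_C(z^k-v^k)$ for a chosen $v^k\in T(z^k)$, stop and return $z^k$.

\smallskip
\textbf{Step 3:} Put $\tilde H_k:=\tilde H_{k-1}\cap H(\ox^k,\ou^k)$ and
\begin{equation}\label{update}
x^{k+1}:=P_{C\cap\tilde H_k\cap W(x^k)}(x^0).
\end{equation}
\textbf{Step 4:} If $x^{k+1}=x^k$, stop. Otherwise increase $k$ by one and return to Step 1.
\end{minipage}}\end{center}

\section{Convergence Analysis}\label{conv}

Since $x^k-\ox^k=\alpha_k(x^k-z^k)$, inequality \eqref{accept} and the definition of $H(\ox^k,\ou^k)$ give
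\begin{equation}\label{key}
\delta\alpha_k\la u^k,x^k-z^k\ra\ \le\ \la\ou^k,x^k-\ox^k\ra\ \le\ \la\ou^k,x^k-y\ra
\qquad\text{for all } y\in H(\ox^k,\ou^k).
\end{equation}
We deal first with the stopping rules.

\begin{proposition}\label{stop}
If Algorithm F stops, it does so at Step 2, and $z^k\in S_*$.
\end{proposition}
\begin{proof}
Either test in Step 2 gives $z^k\in S_*$, by Lemma \ref{dich}. If Step 4 is reached, then $z^k\ne x^k$, so the left side of \eqref{key} is positive by the same lemma. Taking $y=x^{k+1}$ shows that $x^{k+1}\neq x^k$.
\end{proof}

Next we show that $W(x^k)$ is redundant. Put $C_k:=C\cap\tilde H_{k-1}$. These sets are closed and convex, with $C_0=C$ and $C_{k+1}=C_k\cap H(\ox^k,\ou^k)$.

\begin{proposition}\label{nested}
Algorithm F is well defined, and for every iterate $x^k$ we have
\[
S_0\subseteq C_k\qquad\text{and}\qquad x^k=P_{C_k}(x^0).
\]
\end{proposition}
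\begin{proof}
Both relations hold for $k=0$. Suppose that they hold for $k$. Then $x^k\in C$, so Step 1 can be carried out, by \ref{a1} and Lemma \ref{short}(b). Suppose that Step 3 is reached. As $\ox^k\in C$ and $\ou^k\in T(\ox^k)$, \eqref{dual} gives $S_0\subseteq H(\ox^k,\ou^k)$. Thus $C_{k+1}$ contains $S_0$, and is nonempty by \ref{a4}. Fact \ref{proj}, with $K=C_k$ and $w=x^0$, says exactly that $C_k\subseteq W(x^k)$. Hence the set in \eqref{update} is $C_{k+1}\cap W(x^k)=C_{k+1}$.
\end{proof}

We can now prove the theorem of Burachik and D\'iaz Mill\'an \cite[Theorems 4.10 and 4.11]{BD}.

\begin{theorem}\label{main}
Assume \ref{a1}--\ref{a4}. Either Algorithm F stops and returns a point of $S_*$, or it generates an infinite sequence $(x^k)_{k\in\NN}$ that converges to a point $x_*\in S_*$. In the second case, with $D:=C\cap\bigcap_k\tilde H_k$ and $\tilde S_*:=S_*\cap\bigcap_k\tilde H_k$,
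\[
x_*=P_D(x^0)=P_{\clco(\tilde S_*)}(x^0)\in\tilde S_* .
\]
\end{theorem}
\begin{proof}
By Propositions \ref{stop} and \ref{nested}, we may assume that the sequence is infinite. The closed convex set $D=\bigcap_kC_k$ contains $S_0$, so we can define $x_*:=P_D(x^0)$.

\smallskip
\emph{The iterates converge to $x_*$.} Since $x^k=P_{C_k}(x^0)$ and $x_*\in C_k$, we have
\[
\|x^k-x^0\|\le\|x_*-x^0\| .
\]
So the sequence is bounded, and each cluster point is at least as close to $x^0$ as $x_*$ is. Each cluster point also lies in $D$, because the sets $C_k$ are closed and decreasing. It therefore equals $x_*$, and $x^k\to x_*$.

\smallskip
\emph{The point $x_*$ is a solution.} By \ref{a3}, $(u^k)$ is bounded. Restrict $k$ to a subsequence along which $u^k\to u$ and $\beta_k\to\beta>0$. Then $u\in T(x_*)$, since $T$ is OSC, and
\[
z^k\to z:=P_C(x_*-\beta u).
\]
Along this subsequence $(\ox^k)$ is bounded, and so is $(\ou^k)$ by \ref{a3}. As $x_*$ satisfies every cut, we may take $y=x_*$ in \eqref{key}:
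\begin{equation}\label{limit}
\delta\alpha_k\la u^k,x^k-z^k\ra\ \le\ \la\ou^k,x^k-x_*\ra\ \longrightarrow\ 0 .
\end{equation}
Suppose that $x_*\notin S_*$. Then $\la u^k,x^k-z^k\ra\to\la u,x_*-z\ra>0$ by Lemma \ref{dich}, and \eqref{limit} forces $\alpha_k\to0$. So for all large $k$ we have $\alpha_k<1$, which means that the linesearch tested and rejected the step $t_k=\alpha_k/\theta\in(0,1]$. Since $t_k\to0$, this contradicts Lemma \ref{short}(a). Hence $x_*\in S_*$.

\smallskip
Finally, $x_*\in S_*\cap D=\tilde S_*\subseteq\clco(\tilde S_*)\subseteq D$. Being the point of $D$ nearest to $x^0$, it is also the point of $\clco(\tilde S_*)$ nearest to $x^0$.
\end{proof}

\begin{remark}
The analysis of infinite sequences in \cite{BD} supposes that $x^k\notin S_*$ for all $k$. For a point-to-set operator, passing Step 2 does not guarantee this, since the chosen $u^k$ need not be the element of $T(x^k)$ that satisfies \eqref{prob}. The proof above makes no such supposition.
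\end{remark}

\begin{remark}\label{hilbert}
Theorem \ref{main} also holds in a real Hilbert space, with convergence in norm, if $T$ is point-to-point and norm-continuous on $C$ and $S_0\ne\emptyset$. Fact \ref{proj} is valid there, and finite dimension was used for only two purposes.

The first was to obtain a cluster point of $(x^k)$. For $m\ge k$, the inclusion $x^m\in C_k\subseteq W(x^k)$ gives
\[
\|x^m-x^k\|^2\le\|x^m-x^0\|^2-\|x^k-x^0\|^2 .
\]
So the bounded sequence $(\|x^k-x^0\|)$ is nondecreasing, and $(x^k)$ is Cauchy. Its limit is $x_*$, as before.

The second was to find a subsequence along which $(u^k)$ converges and $(\ou^k)$ is bounded. Now $u^k=T(x^k)\to T(x_*)$. Along a subsequence on which $\beta_k$ and $\alpha_k$ converge, so do $z^k$, $\ox^k$ and $\ou^k=T(\ox^k)$.

For comparison, \cite[Theorem 3]{DHF} treats the same update with a different linesearch, and requires $T$ to map weakly convergent sequences to norm-convergent ones. Strong convergence without joint weak continuity is obtained for other algorithms, in the setting of equilibrium problems, in \cite{DTTC}.
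\end{remark}

\section{Conclusions}\label{concl}

Because Algorithm F keeps all its cuts, it is a shrinking projection method, and its convergence theorem splits into two short arguments. Projections of a point onto decreasing closed convex sets with a common point converge, and the linesearch prevents the limit from being a non-solution. The constraint $y\in W(x^k)$ can be deleted from the projection subproblem without changing any iterate. Our argument for this depends on keeping the earlier cuts, and it does not apply to methods that discard them.

\end{document}
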